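\documentclass[11pt]{article}

\usepackage{fullpage,times,url}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
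\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\atom}[1]{[\![#1]\!]}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}
\newcommand{\appref}[1]{Appendix~\ref{#1}}

\title{The Exact Worst-Case Basin of Attraction of a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask from which initial points gradient methods learn a single neuron $\bx\mapsto\sigma(\bv^\top\bx)$, $\norm{\bv}=1$, under \emph{every} input distribution that is spread around the origin. Yehudai and Shamir proved that $\norm{\bw_0-\bv}<1$ suffices. We give the exact answer in all dimensions $d\geq3$. For their class of activations, no point outside the closure of their ball can be added. For the ReLU, the answer is the larger ball $\norm{\bw_0-2\bv}\leq2$, although between the two balls the convergence time has no bound in terms of the spread constants. We also determine the worst-case success probability of the initialization $\Ncal(\zero,\tau^2I)$. Uniformly in $\tau$, it is $\Phi(-\tau d/4)+o_d(1)$ for the ReLU and $\Phi(-\tau d/2)+o_d(1)$ for the worst activation, where $\Phi$ is the standard normal distribution function.
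\end{abstract}

\section{Introduction}

Neural networks are usually initialized by a rule that does not look at the data. It is therefore useful to know which starting points work for a whole class of input distributions at once. In this paper we answer this question for a single neuron in the realizable setting, where the objective is
\begin{equation}\label{eq:obj}
F(\bw):=\E_{\bx\sim\Dcal}\left[\tfrac12\left(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx)\right)^2\right],\qquad\norm{\bv}=1.
\end{equation}

Yehudai and Shamir \cite{YS} considered monotone activations, and distributions whose two-dimensional marginals have density at least $\beta$ on a disc of radius $\alpha$. They showed that gradient methods converge to $\bv$ whenever $\norm{\bw_0-\bv}<1$. A Gaussian initialization meets this condition with probability close to $\frac12$, provided that its standard deviation is well below $1/d$.

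Their ball looks like a by-product of the proof. The distance to $\bv$ never increases, the only obstacle is the origin, and the ball is simply the largest one around $\bv$ that misses the origin. For the ReLU there are no spurious local minima, and under spherical symmetry the ball is not needed \cite[Remark 4.3 and Thm.~6.4]{YS}. One might thus expect almost every initialization to work, and \cite{YS} leave high-probability guarantees without symmetry as an open problem.

We determine how far their guarantee can be extended. Call $\bw_0\neq\zero$ \emph{safe} if gradient flow from $\bw_0$ converges to $\bv$ under every distribution that satisfies their assumptions. For $d\geq3$, our contributions are the following:
\begin{itemize}
\item In \secref{sec:safe} we show that for the ReLU, every nonzero point of the ball $\norm{\bw_0-2\bv}\leq2$ is safe. The reason is that $F$, though not convex, lies above all of its tangent planes at the point $2\bv$.
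\item In \secref{sec:unsafe} we prove our main result, a matching lower bound. From any point outside this ball, there is a spread distribution under which gradient flow and small-step gradient descent converge to $\zero$. For a suitable monotone activation, the same holds outside the ball $\norm{\bw_0-\bv}\leq1$. Hence the region in \cite{YS} is optimal in the generality in which it is stated.
\item In \secref{sec:random} we construct one distribution that defeats nearly all unsafe draws of a Gaussian initialization together. This yields the worst-case success probability at every scale, with the exact constant. In particular, both the probability $\frac12$ and the scale $1/d$ in \cite{YS} are optimal.
\item In \secref{sec:slow} we show that even for the ReLU, a convergence rate that depends only on $\alpha,\beta$, as in \cite{YS}, cannot hold on any larger open set than their ball.
\end{itemize}

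\subsection{Related Work}

The condition $\norm{\bw_0-\bv}<1$ appears in Tian \cite{Tian} for Gaussian inputs, and in Du et al.\ \cite{DLT} for more general inputs. After \cite{YS}, the same ball was used by Frei et al.\ \cite{FCG} in the agnostic setting, and by Wu \cite{Wu} for mildly non-monotone activations. These works use it as a sufficient condition. We are not aware of an earlier characterization of the safe points.

The closest follow-up is by Vardi et al.\ \cite{VYS}. They show that for the ReLU, $F(\bw_0)<F(\zero)$ implies convergence at a linear rate (a qualitative version is \cite[Thm.~2.1]{DLT}). They deduce success with probability $1-e^{-\Omega(d)}$ from a random point whose norm is of order $\alpha^4\beta/c_1^{3/2}$, where $c_1$ bounds $\norm{\bx}^2$. Both their condition and their initialization depend on the distribution. Our results show that this dependence cannot be removed, and identify exactly what remains without it. We use their criterion in the second half of the proof of \thmref{thm:safe}.

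The negative results in this line of work leave the setting of \cite[Sec.~5]{YS} in some way. They use inputs that are not spread \cite[Thm.~3.1]{YS}, a bias term \cite{VYS}, or dynamics constrained to the sphere, with either a non-monotone activation \cite{Wu} or Rademacher inputs \cite{Young}. Our examples satisfy all the assumptions of that section on the distribution and the activation.

We also borrow three classical tools: the telescoping argument for gradient descent on convex functions, the compactness of solutions of differential inclusions \cite{AC}, and the idea of steering a point by a slowly moving convex set, as in Moreau's sweeping process \cite{Moreau}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} Vectors are in bold, $[z]_+=\max\{0,z\}$, and $\be_1,\ldots,\be_d$ is the standard basis. We choose coordinates so that $\bv=\be_1$. For $\bw\neq\zero$, we write $\vartheta(\bw)\in[0,\pi]$ for the angle between $\bw$ and $-\bv$.

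\textbf{Algorithms.} We let $\nabla F(\bw)=\E[(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx))\sigma'(\bw^\top\bx)\bx]$, with any convention $\sigma'(0)\in[0,1]$. Gradient flow is $\dot\bw=-\nabla F(\bw)$, and gradient descent is $\bw_{t+1}=\bw_t-\eta\nabla F(\bw_t)$. Our claims about the flow hold for all of its solutions. We exclude $\bw_0=\zero$, where the behavior depends on the convention.

\textbf{Assumptions.} The following combines Assumptions 4.1 and 5.2 of \cite{YS}.

\begin{assumption}\label{ass:main}
For some $\alpha,\beta,\gamma,c_1,c_2>0$:
\begin{enumerate}
\item $\norm{\bx}^2\leq c_1$ almost surely. On every two-dimensional subspace containing $\bv$, the marginal of $\Dcal$ has a density, which is at least $\beta$ on the centered disc of radius $\alpha$.
\item $\sigma$ is non-decreasing, $\sigma'\leq c_2$, and $\sigma'\geq\gamma$ on $(0,2\alpha)$.
\end{enumerate}
\end{assumption}

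We call $\Dcal$ \emph{spread} if it satisfies the first item for some constants. Safety refers to all spread distributions. We quote the result that we set out to sharpen.

\begin{theorem}[{\cite[Thms.~4.2 and 5.3(1)]{YS}}]\label{thm:YS}
Under Assumption \ref{ass:main}, let $\lambda_0=\alpha^4\beta\gamma^2/210$. If $0<\norm{\bw}\leq2$ and $\vartheta(\bw)\geq\pi/2$, then $\inner{\nabla F(\bw),\bw-\bv}\geq\lambda_0\norm{\bw-\bv}^2$. If $\norm{\bw_0-\bv}<1$, then gradient flow satisfies $\norm{\bw(t)-\bv}^2\leq\norm{\bw_0-\bv}^2e^{-\lambda_0t}$.
\end{theorem}

Our lower bounds hold for the following activations, which satisfy Assumption \ref{ass:main}(2) for every $\alpha$.

\begin{assumption}\label{ass:act}
$\sigma(z)=[z]_+$ for $z\leq1$, and $\sigma'$ is continuous, positive and bounded on $(0,\infty)$.
\end{assumption}

\textbf{Doubling Ratio.} The relevant feature of such an activation is how quickly it can double:
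\[
\kappa=\kappa(\sigma):=\inf\{p/q~:~q>0,~\sigma(p)\geq2\sigma(q)\}\in[1,2].
\]
The ReLU has $\kappa=2$. There is also a $1$-Lipschitz ``staircase'' $\sigma_*$ with $\kappa=1$. To build it, let $p_1=1$, and suppose that $\sigma_*$ is defined up to $p_n$. Set $q_n=n(p_n+1)$. On $[p_n,q_n]$, let $\sigma_*'$ be continuous with values in $(0,1]$, equal to $1$ at both ends, and with integral at most $1$. Then let $\sigma_*'=1$ up to $p_{n+1}:=q_n+\sigma_*(q_n)$. This gives $\sigma_*(p_{n+1})=2\sigma_*(q_n)$ and $p_{n+1}/q_n\leq1+1/n$.

\section{For the ReLU, a Ball Twice as Large is Safe}\label{sec:safe}

In this section $\sigma$ is the ReLU. Predicting twice the label is then exactly as costly as predicting zero, so $F(2\bv)=F(\zero)$. The next lemma says that $F$ satisfies the convexity inequality toward $2\bv$.

\begin{lemma}\label{lem:key}
If $\Dcal$ is spread and $\bw\neq\zero$, then $\inner{\nabla F(\bw),\bw-2\bv}\geq F(\bw)-F(\zero)$, with equality only at $\bw=2\bv$.
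\end{lemma}

\begin{proof}
Let $p=\bw^\top\bx$ and $q=\bv^\top\bx$, so that $p\neq0$ almost surely. Inputs with $p<0$ contribute nothing to either side. An input with $p>0$ contributes to the difference of the two sides
\[
(p-[q]_+)(p-2q)-\tfrac12p(p-2[q]_+)=
\begin{cases}\frac12(p-2q)^2&q\geq0,\\ \frac12p^2-2pq&q<0.\end{cases}
\]
This is positive unless $p=2q$. If $\bw\neq2\bv$, the event $\{p>0,\ p\neq2q\}$ has positive probability.
\end{proof}

Thus the distance to $2\bv$ cannot grow while $F(\bw)\geq F(\zero)$. A trajectory can leave the ball of radius $2$ around $2\bv$ only after its loss has dropped below $F(\zero)$, and from then on it cannot approach the origin. In \appref{app:safe} we make this quantitative.

\begin{theorem}\label{thm:safe}
Let $\sigma$ be the ReLU, let Assumption \ref{ass:main}(1) hold, and set $\lambda=\alpha^4\beta/(8\pi^2)$. Suppose that $\bw_0\neq\zero$ and $m:=4-\norm{\bw_0-2\bv}^2\geq0$. Then gradient descent with $\eta\leq1/c_1$ converges to $\bv$, and
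\[
\norm{\bw_t-\bv}^2\leq\norm{\bw_0-\bv}^2\exp\left(-\lambda\Big(\frac{m\lambda}{2c_1}\Big)^{3/2}\eta t\right).
\]
The same holds for gradient flow, with $t$ in place of $\eta t$.
\end{theorem}

\section{No Point Outside the Ball is Safe}\label{sec:unsafe}

We say that $\Dcal$ \emph{defeats} a set $C$ if there is $\eta_0>0$ such that, from every point of $C$, gradient flow and gradient descent with any $\eta\leq\eta_0$ converge to $\zero$. In that case the distance to $\bv$ along the flow never drops below $1$, and the loss tends to that of the zero predictor.

\begin{theorem}\label{thm:unsafe}
Let $d\geq3$, let $\sigma$ satisfy Assumption \ref{ass:act}, and suppose that $\norm{\bw_0-\kappa\bv}>\kappa$. Then some spread distribution $\Dcal$ defeats a neighborhood of $\bw_0$.

For the ReLU, given any spherically symmetric spread $\Dcal_0$ and any $\epsilon\in(0,1)$, one can take $\Dcal=(1-\epsilon)\Dcal_0+\epsilon\Dcal'$, where $\Dcal'$ has bounded density and bounded support.
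\end{theorem}

The second part shows that the constants $\alpha,\beta$ can be fixed in advance, and that $\Dcal$ can be arbitrarily close in total variation to a standard Gaussian. Together with the positive results, we obtain an exact description.

\begin{corollary}\label{cor:exact}
Let $d\geq3$ and $\bw_0\neq\zero$.
\begin{enumerate}
\item $\bw_0$ is safe for the ReLU if and only if $\norm{\bw_0-2\bv}\leq2$.
\item $\bw_0$ is safe for $\sigma_*$ if and only if $\norm{\bw_0-\bv}\leq1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems \ref{thm:YS}, \ref{thm:safe} and \ref{thm:unsafe}. If $\norm{\bw_0-\bv}=1$, the distance to $\bv$ cannot increase, as $\sigma$ is monotone. The first part of \thmref{thm:YS} then shows that the flow enters the open ball immediately.
\end{proof}

To see what the construction must achieve, consider the ReLU and a point just outside the ball. The trajectory has to travel around the ball while losing almost none of its distance to $2\bv$. By the proof of \lemref{lem:key}, nearly all the active inputs must then satisfy $\bw^\top\bx\approx2\bv^\top\bx$ nearly all the time. Each input is pulling $\bw^\top\bx$ toward $\bv^\top\bx$, so it has to be switched off just after it starts to pull, even though the distribution is fixed. The proof, in \appref{app:unsafe}, proceeds as follows:
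\begin{enumerate}
\item \emph{A switch.} Replace an input $\bx$ by copies $\bx-\xi\bn$, where $\bn$ is orthogonal to $\bv,\bw,\bx$ and $\log\xi$ is uniform on a very long interval $[\log A,\log B]$. Let $z=\bn^\top\bw$, let $p=\bw^\top\bx$, and let $\Lcal(p)$ be the loss on $\bx$. The total force of the copies on $z>0$ telescopes to a positive multiple of $\Lcal(p-Az)-\Lcal(p-Bz)$. This compares the present loss with the loss of predicting zero. So if the prediction is more than twice the label, the copies drive $z$ upward and turn themselves off. A small additional input releases $z$ at the chosen moment.
\item \emph{A sweep.} Each switch moves $\bw$ a short way along a line that is nearly tangent to a circle around $\kappa\bv$. We chain many switches, with rapidly decreasing weights so that they act in turn. They bring $\bw$ into the half-space $w_1<0$. Each one only tilts the working plane slightly, so three dimensions suffice.
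\item \emph{A trap.} We contract the part of $\bw$ orthogonal to $\bv$, and then make the distribution spread. We do this in such a way that a cusp around the negative $\bv$-axis is invariant and flows into the origin.
\end{enumerate}

\section{The Worst-Case Success Probability of Random Initialization}\label{sec:random}

\thmref{thm:unsafe} chooses the distribution after seeing $\bw_0$. With a random initialization the order is reversed, and the relevant quantity is
\[
p_d(\sigma,\tau):=\inf_{\Dcal\text{ spread}}~\Pr_{\bw_0\sim\Ncal(\zero,\tau^2I_d)}\left(\text{gradient flow converges to }\bv\right).
\]
It turns out that in high dimension the order does not matter: $p_d$ is asymptotically the Gaussian measure of the safe ball.

\begin{theorem}\label{thm:random}
As $d\to\infty$,
\[
\sup_{\tau>0}\left|p_d(\mathrm{ReLU},\tau)-\Phi\left(-\frac{\tau d}{4}\right)\right|\to0
\qquad\text{and}\qquad
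\sup_{\tau>0}\left|p_d(\sigma_*,\tau)-\Phi\left(-\frac{\tau d}{2}\right)\right|\to0.
\]
Moreover, let $d\geq3$, let $\sigma$ satisfy Assumption \ref{ass:act}, and let $\bw_0$ have any law with no atom at $\zero$. For every $\epsilon>0$ there are a unit target $\bv$ and a spread $\Dcal$ for which the success probability is at most $\frac12+\epsilon$.
\end{theorem}

In particular, the worst-case success probability tends to zero whenever $\tau d\to\infty$. This includes the standard scale $\tau=1/\sqrt d$, and also initializations whose norm tends to zero. The upper bounds also hold for gradient descent with all small enough step sizes. For the ReLU, they hold with $\Dcal$ of the form $(1-\epsilon)\Dcal_0+\epsilon\Dcal'$.

The proof is in \appref{app:random}. It adds an initial stage, which moves almost all of the norm of $\bw_0$ into one fixed direction without changing $w_1$. This stage uses inputs with label zero, whose loss is essentially $\sum_i|w_i|^{k+2}/r^k$, where $r$ is the coordinate along the fixed direction. The gradient flow of this function conserves $(k+2)r^2+k\sum_iw_i^2$, so for large $k$ little norm is lost.

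\section{Between the Two Balls, Convergence Can be Arbitrarily Slow}\label{sec:slow}

The rate in \thmref{thm:safe} depends on $c_1$, while the rate in \thmref{thm:YS} does not. Such a dependence is necessary as soon as we leave the smaller ball.

\begin{theorem}\label{thm:slow}
Let $d\geq3$, let $\sigma$ be the ReLU, let $\Dcal_0$ be spherically symmetric and spread, and let $\epsilon\in(0,1)$. Suppose that $\norm{\bw_0-\bv}>1$ and $\bw_0\notin\mathrm{span}\{\bv\}$. For every $T>0$ there is $\Dcal'$ with bounded density and bounded support such that, under $(1-\epsilon)\Dcal_0+\epsilon\Dcal'$, gradient flow satisfies $\norm{\bw(t)-\bv}>1$ for all $t\leq T$.
\end{theorem}

In the proof (\appref{app:slow}), one heavy input confines $\bw$ to an affine plane through $\bv$ that narrowly misses the origin. On this plane, inputs with label zero can sweep $\bw$ around $\bv$. The heavy input is never switched off, which is why this is consistent with \thmref{thm:safe}.

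We end with the limits of our results. The hard distributions have a very large $c_1$, which we have not estimated. Convergence to the origin uses an exact cancellation of certain second moments, and we do not claim that it survives arbitrary perturbations of $\Dcal$. We make no claim about stochastic gradient descent, or about the shifted Gaussians in \cite[Sec.~6.2]{YS}. It would be interesting to find the safe set for $d=2$, and the true dependence on $c_1$ between the two balls.

\begin{thebibliography}{10}
\bibitem{AC} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{BG} A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. In \emph{ICML}, 2017.
\bibitem{DLT} S. S. Du, J. D. Lee, and Y. Tian. When is a convolutional filter easy to learn? In \emph{ICLR}, 2018.
\bibitem{FCG} S. Frei, Y. Cao, and Q. Gu. Agnostic learning of a single neuron with gradient descent. In \emph{NeurIPS}, 2020.
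\bibitem{Moreau} J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. \emph{Journal of Differential Equations}, 26, 1977.
\bibitem{Tian} Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. In \emph{ICML}, 2017.
\bibitem{VYS} G. Vardi, G. Yehudai, and O. Shamir. Learning a single neuron with bias using gradient descent. In \emph{NeurIPS}, 2021.
\bibitem{Wu} L. Wu. Learning a single neuron for non-monotonic activation functions. In \emph{AISTATS}, 2022.
\bibitem{YS} G. Yehudai and O. Shamir. Learning a single neuron with gradient methods. In \emph{COLT}, 2020. arXiv:2001.05205.
\bibitem{Young} R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027, 2026.
\end{thebibliography}

\appendix

\section{Proofs from \secref{sec:safe}}\label{app:safe}

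\begin{proof}[Proof of \thmref{thm:safe}]
We start with two bounds in terms of $\vartheta=\vartheta(\bw)$. The first follows \cite[Thm.~4.2]{YS}. The integrand of $\inner{\nabla F(\bw),\bw-\bv}$ is nonnegative, and equals $((\bw-\bv)^\top\bx)^2$ where both neurons are active. In a plane containing $\bw,\bv$, this region contains a sector of radius $\alpha$ and opening $\vartheta$. The smallest eigenvalue of $\int\by\by^\top d\by$ over the sector is $\alpha^4(\vartheta-\sin\vartheta)/8\geq\alpha^4\vartheta^3/(8\pi^2)$. Hence
\begin{equation}\label{eq:sector}
\inner{\nabla F(\bw),\bw-\bv}\geq\lambda\vartheta^3\norm{\bw-\bv}^2.
\end{equation}
Taking $\bw=2\bv$ gives $\lambda\pi^3\leq c_1$. For the second bound let $\bar\bw=\bw/\norm{\bw}$. Since $[a]_+[b]_+\leq(a+b)^2/4$ and $\norm{\bar\bw+\bv}\leq\vartheta$, for $\norm{\bw}\leq4$ we have
\begin{equation}\label{eq:angle}
F(\zero)-F(\bw)\leq\norm{\bw}\,\E\left[[\bar\bw^\top\bx]_+[\bv^\top\bx]_+\right]\leq c_1\vartheta^2.
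\end{equation}

Now consider gradient descent, and let $\bg_t=\nabla F(\bw_t)$. Jensen's inequality and $([a]_+-[b]_+)^2\leq([a]_+-[b]_+)(a-b)$ give $\norm{\bg_t}^2\leq c_1\inner{\bg_t,\bw_t-\bv}$. By \eqref{eq:sector},
\begin{equation}\label{eq:contract}
\norm{\bw_{t+1}-\bv}^2\leq\left(1-\eta\lambda\vartheta(\bw_t)^3\right)\norm{\bw_t-\bv}^2.
\end{equation}
In particular $\norm{\bw_t-\bv}\leq3$ and $\norm{\bw_t}\leq4$. Up to a constant, $F$ is the sum of the $c_1$-smooth function $\frac12\E[\bw^\top\bx]_+^2$ and the concave function $-\E[[\bw^\top\bx]_+[\bv^\top\bx]_+]$. Therefore $F(\bw_{t+1})\leq F(\bw_t)-\frac\eta2\norm{\bg_t}^2$. Together with \lemref{lem:key}, this gives
\begin{equation}\label{eq:telescope}
\norm{\bw_{t+1}-2\bv}^2\leq\norm{\bw_t-2\bv}^2+2\eta\left(F(\zero)-F(\bw_{t+1})\right).
\end{equation}

Suppose that $m>0$, and let $T\leq\infty$ be the first time at which $\norm{\bw_T-2\bv}\geq2$. For $t<T$ we have $\bw_t\neq\zero$ and $\vartheta(\bw_t)\geq\pi/2$. If $T$ is finite, then $1\leq\norm{\bw_T-\bv}^2\leq9\exp(-\lambda(\pi/2)^3\eta T)$, so $\eta T\leq1/\lambda$. Summing \eqref{eq:telescope} and using that the loss decreases, we get $m\leq2\eta T(F(\zero)-F(\bw_T))$. Thus $F(\bw_t)\leq F(\zero)-m\lambda/2$ for all $t\geq T$. For these $t$ we again have $\bw_t\neq\zero$, and \eqref{eq:angle} gives $\vartheta(\bw_t)^2\geq m\lambda/(2c_1)$. As $m\lambda/(2c_1)\leq2/\pi^3$, this bound also holds for $t<T$. The claim follows from \eqref{eq:contract}.

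If $m=0$, then \eqref{eq:telescope} is strict at $t=0$. Either $\bw_1$ is in the open ball, or $F(\bw_1)<F(\zero)$. In both cases the argument above gives convergence.

For gradient flow, $F$ is $C^1$ away from $\zero$ and so decreases along the flow. \eqref{eq:sector} and \lemref{lem:key} give the differential forms of \eqref{eq:contract} and \eqref{eq:telescope}, and the rest is the same. For $m=0$, use any small positive time in place of the first step.
\end{proof}

\section{Proofs from \secref{sec:unsafe}}\label{app:unsafe}

\subsection{Datasets and Stability}

A \emph{dataset} is a finite measure $\mu$ with compact support. Its objective $F_\mu$ is given by \eqref{eq:obj}, with an integral over $\mu$. Multiplying $\mu$ by a positive constant only rescales time. Let $G_\mu(\bw)$ be the compact convex set of vectors
\[
\int\left(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx)\right)s(\bx)\,\bx\,d\mu(\bx),
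\]
where $s(\bx)=\sigma'(\bw^\top\bx)$ if $\bw^\top\bx\neq0$, and $s(\bx)\in[0,1]$ otherwise. A \emph{trajectory} of $\mu$ is a locally Lipschitz curve with $-\dot\bw\in G_\mu(\bw)$ almost everywhere. We say that $\mu$ is \emph{off} on a set if $\bw^\top\bx<0$ for all $\bw$ in the set and all $\bx$ in the support of $\mu$. If $\mu$ is off on a compact set, it is off on a neighborhood of that set.

Since $\sigma$ is monotone, $\norm{\bw-\bv}$ does not increase along trajectories. All our starting points will lie in a bounded set that is chosen before any dataset. We can therefore fix $W\geq1$ that exceeds the norm of every trajectory below. For a vector $\ba$, the \emph{ReLU atom} $\atom{\ba}$ is the point mass of weight $s^{-2}$ at $s\ba$, where $s=1/(4W\max\{1,\norm{\ba}\})$. By Assumption \ref{ass:act}, its objective for $\norm{\bw}\leq4W$ is exactly $\frac12([\bw^\top\ba]_+-[\bv^\top\ba]_+)^2$.

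For a compact set $C$ and open sets $V,\Omega$, we say that $\mu$ \emph{carries $C$ to $V$ within $\Omega$} if there is a time $T$ such that every trajectory from $C$ stays in $\Omega$ on $[0,T]$ and lies in $V$ at time $T$. We omit $\Omega$ when it is the whole space.

\begin{lemma}\label{lem:stable}
Suppose that $\mu$ carries $C$ to $V$ within $\Omega$ in time $T$.
\begin{enumerate}
\item This remains true for some open sets with compact closures contained in $V$ and $\Omega$, respectively.
\item If $\mu_j\to\mu$ weakly, with uniformly bounded supports, then it is true for $\mu_j$ when $j$ is large.
\item For some $\zeta>0$, the conclusion holds for every curve of the form $\bw(t)=\bw(0)-\int_0^t\bg(s)ds+\mathbf{r}(t)$ with $\bg(s)\in G_\mu(\bw(s))$, $\mathrm{dist}(\bw(0),C)\leq\zeta$ and $\sup_t\norm{\mathbf{r}(t)}\leq\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_j\to\mu$ as in item 2. Let $\bw_j$ be curves as in item 3, for the datasets $\mu_j$ and tolerances $\zeta_j\to0$. All three items follow once we show that a subsequence converges uniformly on $[0,T]$ to a trajectory of $\mu$.

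We have $\norm{\bg_j}=O(1+\norm{\bw_j})$. By Gr\"onwall's inequality and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a Lipschitz curve $\bw$. Fix a vector $\ba$, and let $H(\bw,\bx)$ be the maximum of $(\sigma(\bw^\top\bx)-\sigma(\bv^\top\bx))\,s\,\ba^\top\bx$ over the allowed values of $s$. This function is upper semicontinuous and locally bounded. Hence
\[
\limsup_j\ba^\top\bg_j(t)\leq\int H(\bw(t),\bx)d\mu=\max_{\bg\in G_\mu(\bw(t))}\ba^\top\bg.
\]
Integrating over time intervals with Fatou's lemma, and then differentiating, shows that $-\ba^\top\dot\bw(t)$ obeys the same bound for almost every $t$. Applying this to countably many dense $\ba$ gives $-\dot\bw\in G_\mu(\bw)$ almost everywhere.
\end{proof}

The gradient descent curve $t\mapsto\bw_{\lfloor t/\eta\rfloor}$ has the form in item 3 with $\mathbf{r}=O(\eta)$. The proof therefore also shows that trajectories exist from every point. The next lemma lets us run one dataset after another.

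\begin{lemma}\label{lem:append}
Suppose that $\mu=\mu'+k_0\atom{-\bn}$ carries $C$ within $\Omega$ to the interior of a compact set $C'$, and that $\mu'$ is off on an open set $\Omega'\subseteq\Omega$. Suppose that for every $k\geq0$, the dataset $\nu+k\atom{-\bn}$ carries $C'$ to $V$ within $\Omega'$. Then $\mu+\delta\nu$ carries $C$ to $V$ within $\Omega$, for some $\delta>0$ that does not depend on $V$.
\end{lemma}

\begin{proof}
By \lemref{lem:stable}, for small $\delta$ the trajectories of $\mu+\delta\nu$ still reach $C'$ within $\Omega$ at a common time. Afterwards, for as long as they are in $\Omega'$, they are time-rescaled trajectories of $\nu+(k_0/\delta)\atom{-\bn}$. Hence they stay in $\Omega'$ until they reach $V$.
\end{proof}

\subsection{The Trap}

For $0<c\leq1/W$, define the cusp
\[
\Ccal_c=\{-a\bv+\bu~:~\bu\perp\bv,~0<a<W,~\norm{\bu}<ca^2\}.
\]
We say that $\mu$ \emph{captures} $C$ if, for some such $c$, it carries $C$ to $\Ccal_c$ and has the form $\mu^0+\mu^+$. Here $\mu^0$ is a sum or integral of ReLU atoms orthogonal to $\bv$, and the support of $\mu^+$ lies in the open cone $\{\bx:\bv^\top\bx>cW\norm{\bx}\}$. Any dataset supported in this cone is off on $\Ccal_c$.

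Let $U$ be the uniform measure on the centered ball of radius $1/(2W)$, scaled so that $\int\bx\bx^\top dU=I$. By homogeneity, all spherically symmetric measures with this second moment have the same ReLU objective. So the formula for standard Gaussian inputs \cite{Tian,BG} applies:
\begin{equation}\label{eq:gauss}
\nabla F_U(\bw)=\frac12\bw-\frac1{2\pi}\left(\sin\vartheta(\bw)\,\frac{\bw}{\norm{\bw}}+\vartheta(\bw)\,\bv\right),\qquad0<\norm{\bw}\leq2W.
\end{equation}

\begin{lemma}\label{lem:trap}
If some dataset captures $C$, then some spread distribution defeats a neighborhood of $C$. For the ReLU, it can be taken of the form $(1-\epsilon)\Dcal_0+\epsilon\Dcal'$ in \thmref{thm:unsafe}.
\end{lemma}

\begin{proof}
By \lemref{lem:stable}, we may add $K\sum_{i\geq2}(\atom{\be_i}+\atom{-\be_i})$ to $\mu^0$ for a small $K>0$. Then $\int[\bu^\top\bx]_+^2d\mu^0\geq K\norm{\bu}^2$ for all $\bu\perp\bv$. Let $\bmm=\int\bx\,d\mu^0$, which is orthogonal to $\bv$.

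For small $\iota>0$, translate $\mu^0$ by $-2\iota\bv$, add $2\iota\atom{-\bv-\bmm}$, and convolve with the uniform distribution on the ball of radius $\iota$. Call the result $\nu$. It is supported in $\{x_1<0,\ \norm{\bx}\leq1/(2W)\}$, and for $\bu\perp\bv$ it satisfies
\begin{equation}\label{eq:moments}
\int x_1\,\bu^\top\bx\,d\nu=0,\qquad\int[\bu^\top\bx]_+^2d\nu\geq K\norm{\bu}^2,\qquad\int|x_1|\norm{\bx}d\nu=O(\iota).
\end{equation}
In the first identity the two parts contribute $\mp2\iota\bu^\top\bmm$. The second bound follows from Jensen's inequality. Let $\mu_\iota$ be the sum of $\nu$, of $\mu^+$ convolved in the same way, and of $\iota U$. It has a bounded density, and after normalization it is spread. Since $\mu_\iota\to\mu$, \lemref{lem:stable} shows that for small $\iota$, gradient flow and small-step gradient descent enter $\Ccal_c$ from a neighborhood of $C$.

Let $\bw=-a\bv+\bu\in\Ccal_c$, so that $\norm{\bu}<a$. Only $\nu$ and $\iota U$ are active there. Write $\nabla F_{\mu_\iota}(\bw)=g_1\bv+\bg_\perp$ with $\bg_\perp\perp\bv$. We claim that for a constant $L$ independent of $\iota$,
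\begin{equation}\label{eq:cusp}
\bu^\top\bg_\perp\geq K\norm{\bu}^2,\qquad\norm{\bg_\perp}\leq L\norm{\bu},\qquad-L\iota a\leq g_1\leq-\iota a/2.
\end{equation}
Consider $\nu$ first. By \eqref{eq:moments}, $\nabla F_\nu(-a\bv)=-a\int x_1\bx\,d\nu$ is parallel to $\bv$. As $\nabla F_\nu$ is Lipschitz, its orthogonal part at $\bw$ is $O(\norm{\bu})$. Also,
\[
\bu^\top\nabla F_\nu(\bw)=\int\left([-ax_1+\bu^\top\bx]_+-[-ax_1]_+\right)\bu^\top\bx\,d\nu\geq\int[\bu^\top\bx]_+^2d\nu\geq K\norm{\bu}^2.
\]
The $\bv$-component $\int[\bw^\top\bx]_+x_1d\nu$ lies between $-O(\iota)a$ and $0$. Now consider $U$, using \eqref{eq:gauss}. The orthogonal part of its gradient is $\big(\frac12-\frac{\norm{\bu}}{2\pi\norm{\bw}^2}\big)\bu$, and the coefficient lies in $[0,\frac12]$. The $\bv$-component is $-\frac a2-\frac1{2\pi}(\vartheta-\sin\vartheta\cos\vartheta)$. It lies in $[-a,-a/2]$, because $\vartheta\leq\norm{\bu}/a\leq a$. This proves \eqref{eq:cusp}.

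Take $\iota\leq K/(4L)$. For small $\eta$, a gradient step multiplies $\norm{\bu}$ by at most $1-\eta K/2$. It multiplies $a$ by a factor in $[1-L\iota\eta,\,1-\iota\eta/2]$, and $(1-L\iota\eta)^2\geq1-\eta K/2$. Hence the iterates stay in $\Ccal_c$ and tend to $\zero$. Along the flow, \eqref{eq:cusp} likewise shows that $\norm{\bu}/a^2$ does not increase, and that $a$ stays positive and tends to $0$.

For the ReLU, write $\mu_\iota/\iota=U+\mu'$, and let $s=(1-\epsilon)\E_{\Dcal_0}[x_1^2]$. Then $sU$ and $(1-\epsilon)\Dcal_0$ have the same objective. Dilating a measure by a factor $R$ and dividing its mass by $R^2$ does not change its objective. So $s\mu'$ can be replaced by a measure $\epsilon\Dcal'$ of mass $\epsilon$.
\end{proof}

\subsection{The Switch}

We now work in $\reals^3$. For $\by\in\reals^2$, let $J_\omega(\by)=(y_1,y_2\cos\omega,y_2\sin\omega)$. The plane $J_\omega(\reals^2)$ has unit normal $\bn_\omega=(0,-\sin\omega,\cos\omega)$. We also write $\bv$ for $(1,0)\in\reals^2$.

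A \emph{step} is a map $S:\reals^2\to\reals^2$ of the form
\[
S(\by)=\by-\frac{[\bl^\top\by]_+}{\bl^\top\bx}\,\bx,\qquad\text{where }\bx^\top\bv,~\bl^\top\bv,~\bl^\top\bx>0.
\]
It slides $\by$ along $-\bx$ until $\bl^\top\by\leq0$. It is \emph{admissible} for a compact set $K$ if every $\by\in S(K)$ satisfies $\bx^\top(\by-\kappa\bv)>0$ and $y_2>0$. The next lemma shows that a fixed dataset can perform an admissible step and then turn itself off.

\begin{lemma}\label{lem:switch}
Let $S$ be admissible for $K$. Let $K',\hat K\subset\{y_2>0\}$ be compact, with $S(K)$ in the interior of $K'$. Let $\Omega'\subseteq\reals^3$ be open and contain the images under $J_\omega$ of the segments $[\by,S(\by)]$, $\by\in K$. For every $\omega'>\omega$ close enough to $\omega$, there are a dataset $\nu$ and a compact neighborhood $C'$ of $J_\omega(K)$ such that:
\begin{enumerate}
\item For every $k\geq0$, $\nu+k\atom{-\bn_\omega}$ carries $C'$ within $\Omega'$ to every open neighborhood of $J_{\omega'}(K')$.
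\item $\nu$ is a multiple of $\atom{-\bn_{\omega'}}$ plus a dataset that is off on $J_{\omega'}(\hat K)$.
\item $\nu$ consists of ReLU atoms orthogonal to $\bv$ and a dataset supported in $\{x_1>0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By rotation, assume that $\omega=0$. Write $\bw=(\by,z)$ and $\bn=\be_3$. Rescaling $\bx$ does not change $S$. By the definition of $\kappa$, we may rescale it so that $q=\bv^\top\bx$ and some $p_0,\Delta>0$ satisfy
\[
\sigma(p_0)\geq2\sigma(q),\qquad\bx^\top\by\geq p_0+2\Delta\quad\text{for all }\by\in S(K).
\]
The second inequality then holds on all the segments. Fix a compact neighborhood $Y$ of their union on which $p:=\bx^\top\by\geq p_0+\Delta$. Let $M=1+\max_Y|\bl^\top\by|$, and fix $r_0>0$ such that $y_2\geq3r_0$ on $S(K)$. Put $\Lcal(s)=\frac12(\sigma(s)-\sigma(q))^2$. By the choice of $p_0$,
\begin{equation}\label{eq:record}
\Lcal'(s)>0\quad\text{and}\quad\Lcal(s)\geq\Lcal(s')\qquad\text{whenever }s\geq p_0\text{ and }s'\leq s.
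\end{equation}

We first choose a small tolerance $h>0$, and then take $\psi=\tan\omega'$ small. Constants in $O(\cdot)$ do not depend on $h,\psi,k$. Terms $o(1)$ vanish as $\psi\to0$, uniformly in $k$. Set $A=\psi^{-5/4}$ and $B=Ae^{1/\psi}$. The dataset $\nu$ has four parts:
\begin{itemize}
\item the \emph{copies} $\bx-\xi\bn$ for $\xi\in[A,B]$, with the probability measure $\psi\,d\xi/\xi$;
\item the \emph{ramp} $\psi^{-3/2}(1+\psi^2)\atom{-\bn_{\omega'}}$, whose objective is $\frac12\psi^{-3/2}[\psi y_2-z]_+^2$;
\item the \emph{latch} $B^{-1}\atom{\bl-B^3\bn}$;
\item the \emph{floor} $B^6\atom{-\bn}$.
\end{itemize}
Item 3 is clear. Suppose that $\by$ is bounded and that $z$ is at least a positive constant times $\psi$. Then the copies, latch and floor are all off for small $\psi$, because $A\psi\to\infty$. This gives item 2.

For item 1, let $C'=\{(\by,z):\mathrm{dist}(\by,K)\leq h,~B^3|z|\leq h\}$. Put $\Lambda=\bl^\top\by-B^3z$. Trajectories satisfy
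\begin{align*}
\dot\by&=-\Big(\psi\int_A^B\Lcal'(p-\xi z)\frac{d\xi}{\xi}\Big)\bx-\psi^{-1/2}[\psi y_2-z]_+\be_2-B^{-1}\chi\cdot(\Lambda-\bl^\top\bv)\bl,\\
\dot z&=\psi\int_A^B\Lcal'(p-\xi z)\,d\xi+\psi^{-3/2}[\psi y_2-z]_++B^2\chi\cdot(\Lambda-\bl^\top\bv)+(B^6+k)[-z]_+,
\end{align*}
where $\chi=1$ if $\Lambda>0$, $\chi=0$ if $\Lambda<0$, and $\chi\in[0,1]$ otherwise. The first three terms of $\dot z$ sum to at least $-O(B^2)$. When $B^3z\leq-h$, the last term is at least $hB^3$. Hence $B^3z\geq-h$ at all times.

\emph{Phase 1: the latch holds while $\by$ slides.} Let $t_1$ be the first time at which $B^3z\geq M$, or $\bl^\top\by\leq-2h$, or $\by$ reaches the boundary of $Y$. Before $t_1$ we have $|\xi z|\leq MB^{-2}$ and $\Lambda=O(1)$, so
\[
\dot\by=-\Lcal'(p)\,\bx+o(1).
\]
Since $\Lcal'(p)$ is bounded away from zero on $Y$, so is the rate at which $\bl^\top\by$ decreases. Thus $t_1=O(1)$, and $\by$ stays within $O(h)$ of the segment $[\by(0),S(\by(0))]$. For small $h$ this rules out the third stopping condition.

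We claim that $\bl^\top\by(t_1)\leq3h$. Otherwise $\bl^\top\by>3h$ on $[0,t_1]$, and so $\Lambda(0)>2h$. Whenever $0<\Lambda<2h$ we have $z>0$, so the floor is off and $\dot z\leq-B^2(\bl^\top\bv-2h)+O(B)$. This makes $\dot\Lambda>0$. Hence $\Lambda\geq2h$ on $[0,t_1]$, which gives $B^3z(t_1)<M$. Then no stopping condition holds at $t_1$, a contradiction. We conclude that
\[
\by(t_1)=S(\by(0))+O(h),\qquad\Lambda(t_1)\leq-h.
\]
The second bound follows from either of the first two stopping conditions.

\emph{Phase 2: the copies turn off.} We bound the first term of $\dot z$ from below, for $\by\in Y$. If $z\leq0$, it is positive by \eqref{eq:record}. If $z>0$, it equals
\[
\frac{\psi}{z}\left(\Lcal(p-Az)-\Lcal(p-Bz)\right).
\]
For $Az\leq\Delta$ this is nonnegative, again by \eqref{eq:record}. For $Az>\Delta$ its absolute value is $O(\psi A)=O(\psi^{-1/4})$, since $\Lcal$ is bounded on $(-\infty,p]$.

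Consider the times after $t_1$ during which $\Lambda<0$, $z<\psi r_0$ and $\norm{\by-\by(t_1)}<h$. The latch is off and $y_2\geq2r_0$, so
\[
\dot z\geq r_0\psi^{-1/2}-O(\psi^{-1/4}),\qquad\dot\by=O(1).
\]
This period lasts $O(\psi^{3/2})$. During it $\Lambda$ decreases and $\by$ moves by $o(1)$. It therefore ends with $z=\psi r_0$.

\emph{Phase 3: only the ramp acts.} For $z\geq\psi r_0$ and $\by\in Y$, all the other parts are off. The ramp moves $\bw$ along $\bn_{\omega'}$, which increases $z$. So $\bw$ converges, at a fixed exponential rate, to its orthogonal projection on $J_{\omega'}(\reals^2)$, which is at distance $O(\psi)$.

The limit is $J_{\omega'}(\by')$ with $\mathrm{dist}(\by',S(K))=O(h)$, and the whole trajectory stays within $O(h)$ of the segments. For small $h$ this proves item 1.
\end{proof}

\subsection{The Sweep}

Let $\ba_\varphi=(-\cos\varphi,\sin\varphi)$ and $\bx_\varphi=(\sin\varphi,\cos\varphi)$, which form an orthonormal basis. We call a compact set $C_0\subset\reals^2$ \emph{sweepable} if for some $\varphi\in(0,\pi)$,
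\begin{equation}\label{eq:sweepable}
\bx_\varphi^\top(\by-\kappa\bv)>0\quad\text{and}\quad\ba_\varphi^\top(\by-\kappa\bv)>\kappa\qquad\text{for all }\by\in C_0.
\end{equation}

\begin{lemma}\label{lem:plane}
If $C_0$ is sweepable, there are steps $S_1,\ldots,S_N$ such that, with $C_n=S_n(C_{n-1})$, each $S_n$ is admissible for $C_{n-1}$, and $C_N\subset\{y_1<0\}$.
\end{lemma}

\begin{proof}
By compactness, there are $R>\kappa'>\kappa$ such that $\bx_\varphi^\top(\by-\kappa'\bv)\geq0$ and $\ba_\varphi^\top(\by-\kappa'\bv)\geq R$ on $C_0$. Take $N\geq2$ so large that $\theta=\varphi/N$ satisfies $R\cos^N\theta>\kappa'$. For $1\leq n\leq N$, let $\varphi_n=(N+1-n)\theta$ and $R_n=R\cos^{n-1}\theta$. Abbreviate $\ba_n=\ba_{\varphi_n}$ and $\bx_n=\bx_{\varphi_n}$, and define
\begin{align*}
\by_n&=\kappa'\bv+R_n\ba_n=(R_n-\kappa'\cos\varphi_n)\,\ba_n+\kappa'\sin\varphi_n\,\bx_n,\\
\bl_n&=(R_n-\kappa'\cos\varphi_n)\,\bx_n-\kappa'\sin\varphi_n\,\ba_n.
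\end{align*}
Both coefficients in the second expression for $\by_n$ are positive. We have $\bl_n^\top\by_n=0$, $\bl_n^\top\bx_n>0$ and $\bl_n^\top\bv=R_n\sin\varphi_n>0$. So $(\bx_n,\bl_n)$ defines a step $S_n$.

Consider the quadrant $Q_n=\by_n+\mathrm{cone}(\ba_n,\bx_n)$, and note that $C_0\subset Q_1$. The line $\bl_n^\top\by=0$ splits $Q_n$ along the ray from $\by_n$ in the direction $\by_n$. Therefore $S_n$ maps $Q_n$ into the wedge $Y_n=\by_n+\mathrm{cone}(\ba_n,\by_n)\subset Q_n$. On $Y_n$ we have $y_2>0$ and $\bx_n^\top(\by-\kappa\bv)\geq(\kappa'-\kappa)\sin\varphi_n>0$, which gives admissibility. The identities
\[
\ba_n=\cos\theta\,\ba_{n+1}+\sin\theta\,\bx_{n+1},\qquad\by_n=\by_{n+1}+R_n\sin\theta\,\bx_{n+1}
\]
show that $Y_n\subset Q_{n+1}$. Finally, both $\ba_N$ and $\by_N$ have a negative first coordinate, so $Y_N\subset\{y_1<0\}$.
\end{proof}

\begin{proposition}\label{prop:capture}
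Let $C_0$ be sweepable, and let $C\subset C_0\times(-\infty,0]$ be compact. Let $\Omega\subseteq\reals^3$ be an open convex set containing $C$, $C_0\times\{0\}$ and the half-plane $\{w_2>0,w_3=0\}$. Then some dataset in $\reals^3$ captures $C$, and carries it to the cusp within $\Omega$.
\end{proposition}

\begin{proof}
Take the steps from \lemref{lem:plane}, and let $K_0=C_0$. Going backward from $n=N$ to $n=1$, choose compact neighborhoods $K_n\subset\{y_2>0\}$ of $C_n$. By continuity we can arrange that $K_N\subset\{y_1<0\}$, that $S_n$ is admissible for $K_{n-1}$, and that $S_n(K_{n-1})$ lies in the interior of $K_n$. Let $\hat K$ be the convex hull of $K_1\cup\dots\cup K_N$. We construct angles $\omega_n$ and datasets $\mu_n=\mu_n'+k_n\atom{-\bn_{\omega_n}}$ such that:
\begin{itemize}
\item $\mu_n$ carries $C$ within $\Omega$ to every open neighborhood of $J_{\omega_n}(K_n)$;
\item $J_{\omega_n}(\hat K)\subset\Omega$, and $\mu_n'$ is off on this set.
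\end{itemize}
We start with $\omega_0=0$ and $\mu_0=\atom{-\be_3}$, whose flow sends $w_3\leq0$ to zero and fixes the other coordinates.

Given $\mu_{n-1}$, consider the images under $J_{\omega_{n-1}}$ of the segments $[\by,S_n(\by)]$, $\by\in K_{n-1}$. They have an open neighborhood $\Omega'\subseteq\Omega$ on which $\mu_{n-1}'$ is off. For $n>1$ this is because the segments lie in $\hat K$. For $n=1$ it is because $\Omega$ is convex and $\mu_0'=0$. Apply \lemref{lem:switch}, with $\omega_n$ so close to $\omega_{n-1}$ that $J_{\omega_n}(\hat K)$ lies in $\Omega$ and $\mu_{n-1}'$ is still off on it. The atom $\atom{-\bn_{\omega_{n-1}}}$ is off on it as well. \lemref{lem:append} then gives $\mu_n=\mu_{n-1}+\delta\nu$ with both properties.

Now let $\omega=\omega_N$. Choose $c\leq1/W$ so small that the part of $\mu_N$ in $\{x_1>0\}$ is supported in $\{x_1>cW\norm{\bx}\}$. For $\by\in K_N$, consider the path
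\[
J_\omega(y_1,e^{-t}y_2)=e^{-t}J_\omega(\by)+(1-e^{-t})y_1\bv.
\]
At some common time $T$, all these paths are in $\Ccal_c$. They lie in $\Omega$, since $\Omega$ is open and convex and its closure contains $\mathrm{span}\{\bv\}$. Also $\mu_N'$ is off on them, since $y_1<0$ and its support lies in $\{x_1\geq0\}$.

Let $\nu=\atom{J_\omega(0,1)}$. For any $k\geq0$, the flow of $\nu+k\atom{-\bn_\omega}$ from $J_\omega(\by)+z\bn_\omega$ fixes $y_1$, multiplies $y_2>0$ by $e^{-t}$, and does not increase $|z|$. So from a small neighborhood of $J_\omega(K_N)$ it stays close to the paths above on $[0,T]$, uniformly in $k$. One more application of \lemref{lem:append} completes the proof.
\end{proof}

\begin{proof}[Proof of \thmref{thm:unsafe}]
Choose coordinates so that $\bw_0$ lies in the plane of $\be_1,\be_2$ and equals $\kappa\bv+R\ba_{\varphi_0}$, with $R>\kappa$ and $\varphi_0\in[0,\pi]$. If $\varphi_0=0$, then $\bw_0$ is already in the cusp, and the zero dataset captures it. Otherwise \eqref{eq:sweepable} holds for $C_0=\{\bw_0\}$ and any $\varphi$ slightly below $\varphi_0$. So \propref{prop:capture}, with $\Omega=\reals^3$, gives a dataset that captures $\bw_0$. Viewed in $\reals^d$, it leaves the remaining coordinates at zero. Now apply \lemref{lem:trap}.
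\end{proof}

\section{Proofs from \secref{sec:random}}\label{app:random}

Write $\bw=(\bw',\bb)\in\reals^3\times\reals^{d-3}$.

\begin{lemma}\label{lem:funnel}
Let $d\geq4$, $0<\epsilon\leq\frac1{10}$ and $\rho>0$. Then some dataset captures
\[
C=\left\{\bw~:~\norm{\bw'}\leq\epsilon^2\rho,~~\rho\leq\norm{\bb}\leq2\rho,~~w_1\leq(1-4\epsilon)\frac{\rho^2}{2\kappa}\right\}.
\]
\end{lemma}

\begin{proof}
\emph{A target set in $\reals^3$.} Let
\[
C_0=\left\{\by~:~|y_1|\leq\epsilon^2\rho,~~y_1\leq(1-4\epsilon)\frac{\rho^2}{2\kappa},~~(1-2\epsilon)\rho\leq y_2\leq3\rho\right\}.
\]
We check \eqref{eq:sweepable} for $\varphi=\arctan s$, where $s=\min\{1,(1-3\epsilon)\rho/\kappa\}$. Its first inequality holds because $(\kappa-y_1)s\leq(1-3\epsilon+\epsilon^2)\rho<y_2$. For the second, both possible values of $s$ satisfy
\[
y_2s-\kappa s^2/2\geq(1-\epsilon)\rho s/2\geq y_1.
\]
Hence $\kappa-y_1+y_2s\geq\kappa(1+s^2/2)>\kappa\sqrt{1+s^2}$, as required.

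Let $C'=C_0\times[-3\rho,0]$, $\bff=(0,\sqrt{1-\epsilon^2},-\epsilon)$ and $r=\bff^\top\bw'$. By \propref{prop:capture}, some dataset $\mu$ in $\reals^3$ captures $C'$ within $\{r>0\}$. By \lemref{lem:stable}(1), it does so within $\{r>r_*\}$ for some $r_*>0$, and its trajectories end in an open set $V$ with compact closure in the cusp.

\emph{Reaching the target set.} For parameters $k\geq1$ and $\xi_1>0$, define
\[
\nu=\sum_{i\geq4}\sum_{\pm}\int_0^{\xi_1}\atom{\pm\be_i-\xi\bff}\,\xi^{k-1}d\xi.
\]
Its flow changes only $r$ and $\bb$, has $\dot r\geq0$, and does not increase $\norm{\bw}$, which is at most $3\rho$ on $C$. The objective $F_\nu$ is convex and $C^1$, and vanishes exactly on $\{\bb=\zero,\ r\geq0\}$. So $F_\nu(\bw(t))\leq\norm{\bw(0)}^2/(2t)$, and $\bb(t)\to\zero$ uniformly over $C$.

To bound the loss of norm, fix $b=\pm w_i>0$ with $i\geq4$. Let $P(\xi)=[b-\xi r]_+$ and $X=\min\{\xi_1,b/[r]_+\}$, so that $P$ vanishes on $(X,\xi_1]$. Since $rX\leq b$, integration by parts gives
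\[
k\int_0^X(X-\xi)P\,\xi^{k-1}d\xi=\int_0^X\left(P+r(X-\xi)\right)\xi^kd\xi\leq2\int_0^XP\,\xi^kd\xi.
\]
As $b/X\leq[r]_++2\rho/\xi_1$, this implies
\[
b\int_0^{\xi_1}P\,\xi^{k-1}d\xi\leq\Big(1+\frac2k\Big)\Big([r]_++\frac{2\rho}{\xi_1}\Big)\int_0^{\xi_1}P\,\xi^kd\xi.
\]
The last inequality is trivial for $b\leq0$. Summing it over $i$ and both signs gives $-\frac12\frac{d}{dt}\norm{\bb}^2\leq(1+\frac2k)([r]_++\frac{2\rho}{\xi_1})\dot r$. Therefore
\[
\rho^2-\norm{\bb(t)}^2\leq\Big(1+\frac2k\Big)\Big([r(t)]_+^2+\frac{24\rho^2}{\xi_1}\Big).
\]
Fix $k$ and $\xi_1$ so large that $r(t)\geq(1-\epsilon)\rho$ for all large $t$, uniformly over $C$. The part of $\bw'$ orthogonal to $\bff$ is constant and has norm at most $\epsilon^2\rho$. Thus, for large $t$,
\[
w_3\leq-\epsilon(1-\epsilon)\rho+\epsilon^2\rho<0,\qquad w_2\geq(1-\epsilon)(1-\epsilon^2)\rho-\epsilon^3\rho\geq(1-2\epsilon)\rho,
\]
and so $\bw'(t)\in C'$.

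\emph{Combining the two datasets.} Let $\zeta>0$. By \lemref{lem:stable}(2), for small $\delta$ the dataset $\nu+\delta\mu$ carries $C$ to $\{\mathrm{dist}(\bw',C')<\zeta,\ \norm{\bb}<\zeta\}$. Afterwards, in rescaled time, $\bw'$ follows the dynamics of $\mu$ plus a displacement $I(t)\bff$ caused by $\nu$. While $r\geq r_*$, the active atoms of $\nu$ satisfy $\xi r<\pm w_i$. Hence
\[
0\leq r_*\dot I\leq-\tfrac12\tfrac{d}{dt}\norm{\bb}^2,
\]
which gives $\norm{\bb}<\zeta$ and $I\leq\zeta^2/(2r_*)$, whatever $\delta$ is. Apply \lemref{lem:stable}(3), with $I$ frozen from the first time that $r=r_*$. For small $\zeta$, it shows that $\bw'$ reaches $V$ at the prescribed time, before any such freezing. Since $\norm{\bb}<\zeta$, the point $\bw$ is then in the $d$-dimensional cusp, again for small $\zeta$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:random}]
Let $\sigma$ be the ReLU or $\sigma_*$, and let $s=\tau d/(2\kappa)$. Fix $\epsilon\leq\frac1{10}$. The terms $o_d(1)$ below do not depend on $\tau$.

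By Corollary \ref{cor:exact}, a nonzero $\bw$ is safe if $\norm{\bw}^2\leq2\kappa w_1$. We have $\norm{\bw_0}^2\leq(1+\epsilon)\tau^2d$ with probability $1-o_d(1)$. Hence $p_d\geq\Phi(-(1+\epsilon)s)-o_d(1)$.

For the upper bound, take $\rho=(1-\epsilon)\tau\sqrt d$ in \lemref{lem:funnel}. The first two conditions defining $C$ hold with probability $1-o_d(1)$. The third holds with probability at least $\Phi((1-6\epsilon)s)$. By \lemref{lem:trap}, one spread distribution defeats all of $C$. Hence $p_d\leq\Phi(-(1-6\epsilon)s)+o_d(1)$. Since $|\Phi(-\theta s)-\Phi(-s)|\leq|\ln\theta|$ for all $s,\theta>0$, letting $\epsilon\to0$ proves both limits.

Finally, consider any law with no atom at $\zero$. By Fubini's theorem, some unit vector $\bv$ has $\Pr(\bv^\top\bw_0=0)=0$. After changing its sign if necessary, some compact set $C\subset\{\bv^\top\bw<0\}$ has probability at least $\frac12-\epsilon$. In coordinates where $\bv=\be_1$, the dataset $\sum_{i\geq2}(\atom{\be_i}+\atom{-\be_i})$ captures $C$, and \lemref{lem:trap} applies.
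\end{proof}

\section{Proofs from \secref{sec:slow}}\label{app:slow}

\begin{proof}[Proof of \thmref{thm:slow}]
Let $\Omega=\{\norm{\bw-\bv}>1\}$, and note that $\zero\notin\Omega$. By \eqref{eq:gauss}, $\nabla F_U$ is locally Lipschitz on $\Omega$, and $\nabla F_U(\bw)\in\mathrm{span}\{\bw,\bv\}$. It suffices to find, for each $T$, a dataset $\mu$ such that the trajectories of $U+\mu$ from $\bw_0$ stay in $\Omega$ on $[0,T]$. Indeed, by \lemref{lem:stable}(2) we can then smooth $\mu$, and rescale as at the end of \lemref{lem:trap}. The resulting change of time depends only on $\Dcal_0$ and $\epsilon$.

\emph{A sweep around $\bv$.} In the plane $P=\mathrm{span}\{\bv,\bw_0\}$, use polar coordinates $\by=\bv+R\ba_\varphi$. We may assume that $\bw_0$ has coordinates $R_0>1$ and $\varphi_0\in(0,\pi)$. Define the convex function
\[
H(\by)=\frac12\int_0^{\varphi_0}[\bx_s^\top(\by-\bv)]_+^2\,e^{ks}ds.
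\]
For $\varphi\in[0,\varphi_0]$ it equals $R^2f(\varphi)$, where $f(\varphi)=\frac12\int_0^\varphi\sin^2(s)\,e^{k(\varphi-s)}ds$. Note that $f'=kf+\frac12\sin^2\varphi$. The gradient flow of $H$ is $\dot R=-2Rf$, $\dot\varphi=-f'$. So $\varphi\to0$, while $\ln R$ decreases by at most $2\pi/k$. Fix $k$ so large that this flow stays in $\Omega$ and converges to a point $-a\bv$ with $a>0$.

Now let $\by(t)$ be the flow of $F_U+KH$ in $P$ from $\bw_0$. For any $\zeta>0$ and large $K$, it comes within $\zeta$ of $-a\bv$ without leaving $\Omega$. The curve $-ae^{-t/2}\bv$ lies in $\Omega$ and solves the same equation for every $K$, since $H$ vanishes on it. As $H$ is convex, the distance between the two solutions grows by a factor of at most $e^{LT}$ in time $T$. Here $L$ is a Lipschitz constant of $\nabla F_U$ near that part of the curve, and does not depend on $K$. We can therefore fix $K$ such that $\by(t)\in\Omega$ on $[0,T]$.

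\emph{Tilting the plane.} Inside $\reals^3$, rotate $P$ and the function $H$ by a small angle about the line through $\bv$ and $\bw_0$. This line misses the origin, so the new plane has the form $\Pi=\{\bw\in\reals^3:\bh^\top\bw=1\}$. By continuous dependence, the flow $\tilde\by$ of $F_U+KH$ restricted to $\Pi$, started at $\bw_0$, also stays in $\Omega$ on $[0,T]$.

Every affine function on $\Pi$ that vanishes at $\bv$ is the restriction of a linear function that vanishes at $\bv$. Hence $KH$ is the restriction to $\Pi$ of $F_\nu$, for some dataset $\nu$ supported in $\bv^\perp$. The function $F_\nu$ is convex, and for some bounded function $b(t)$,
\[
\dot{\tilde\by}=-\nabla F_{U+\nu}(\tilde\by)+b(t)\bh.
\]

\emph{Enforcing the constraint.} Let $\mu$ be $\nu$ plus a point mass of weight $N$ at $\bh$. Near $\Pi$, this point mass contributes $\frac N2(\bh^\top\bw-1)^2$ to the objective. Let $\bw$ be a trajectory of $U+\mu$ from $\bw_0$, and put $e=\bh^\top\bw-1=\bh^\top(\bw-\tilde\by)$. As long as $\bw$ is close to $\tilde\by$,
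\[
\frac12\frac{d}{dt}\norm{\bw-\tilde\by}^2\leq L'\norm{\bw-\tilde\by}^2-Ne^2+|b||e|\leq L'\norm{\bw-\tilde\by}^2+\frac{b^2}{4N},
\]
where $L'$ does not depend on $N$. By Gr\"onwall's inequality, $\bw\to\tilde\by$ uniformly on $[0,T]$ as $N\to\infty$. So for large $N$ the trajectory stays in $\Omega$.
\end{proof}

\end{document}
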